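# Limited angle Radon transform: Local resolution and efficient estimation

Claude

*Autonomous unpublished manuscript*

When some directions are missing, inverting the Radon transform is severely ill-posed. The ill-posedness is usually summarized by one number, the exponential rate of the smallest singular values. In this paper we ask how it is distributed over the object. For a convex support in any dimension we construct a function $S(x,\xi)$ with the following property. At noise level $\varepsilon$, the coefficient of a wave packet with position $x$ and frequency $\log(1/\varepsilon)\,\xi$ can be estimated at a polynomial rate if $S(x,\xi)<1$, and cannot be estimated at all if $S(x,\xi)>1$. We deduce the exact minimax constant over Sobolev balls for every continuously weighted $L_2$-loss, and give a single estimator which attains all these constants. For the disc, $S$ is an explicit elliptic integral, and the global constant of Hohmann and Holzmann turns out to be attained at the centre only. The same analysis gives the exact minimax risk over the Johnstone–Silverman ellipsoid.

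Keywords: Radon transform, limited angle problem, wave packets, local minimax risk, sharp adaptation, Toeplitz matrices

MSC2020 Classification: 62G05, 62G20, 44A12

## 1. Introduction

In electron microscopy, in tomosynthesis and in regression with random coefficients, a function has to be recovered from its integrals over lines or hyperplanes although an open set of directions is never observed; see Natterer (1986) for background. Hohmann and Holzmann (2015) determined the statistical price of this gap. Suppose that the function lives on the unit disc, that the observed angles fill $[-\eta,\eta]$, and that the noise level is $\varepsilon$. Then the minimax risk over an ellipsoid of smoothness $\kappa$ and squared radius $L$ in the singular basis is asymptotically

$$L\,\tau^{2\kappa}\log(1/\varepsilon)^{-2\kappa},\qquad \tau=\log\cot(\eta/2).\tag{1}$$

(They write $\xi/2$ for $\tau$.) One may read (1) as saying that the data resolve frequencies up to $\tau^{-1}\log(1/\varepsilon)$. This, however, is a worst case over all positions and orientations. We ask which frequencies can be resolved *at a given point and in a given direction*, and answer the question exactly to first order in $\log(1/\varepsilon)$.

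### Statistical model

Let $d\ge2$, and let $K\subset\mathbb R^d$ be compact and convex with nonempty interior $K^\circ$. Functions in $L_2(K)$ are extended by zero, and $\hat f(\zeta)=\int f(y)e^{-iy\cdot\zeta}dy$. Let $\mathrm Rf(\omega,s)$ be the integral of $f$ over $\{y:y\cdot\omega=s\}$.

The design is described by an even weight $\lambda$ on the unit sphere. It vanishes outside a nonempty closed set $E=-E$, and on $E$ it is bounded above and away from zero. Put $\Gamma=\{r\omega:r\ge0,\ \omega\in E\}$.

**Assumption A1.** We have $\Gamma\ne\mathbb R^d$. There is $c_0>0$ such that for each $\zeta\in\Gamma$ some unit vector $v$ satisfies $B(\zeta+sv,c_0s)\subset\Gamma$ for all $s>0$.

The second condition holds for finite unions of closed convex cones with nonempty interior. In the plane this covers any finite number of angular intervals. By the projection theorem, the norm in detector space is

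$$\|\mathrm Rf\|^2=\iint|\mathrm Rf(\omega,s)|^2\lambda(\omega)\,ds\,d\omega=\frac1\pi\int_\Gamma|\hat f(\zeta)|^2\,\lambda(\zeta/|\zeta|)\,|\zeta|^{1-d}\,d\zeta.\tag{2}$$

Thus $\mathrm R$ is compact and injective on $L_2(K)$. We denote a real singular system by $\{\Psi_j,\Phi_j,\sigma_j\}$. For a real function $f\in L_2(K)$ we observe

$$Y(h)=\langle \mathrm Rf,h\rangle+\varepsilon W(h),\tag{3}$$

where $W$ is Gaussian white noise on detector space.

### Earlier work

1. *Singular values and global rates.* For the disc, the singular system goes back to Davison (1983) and Louis (1986). It involves the Toeplitz matrices studied by Slepian (1978), on which (1) rests. Logarithmic stability for restricted data, and its optimality, are treated by Caro, Dos Santos Ferreira and Ruiz (2014) and by Koch, Rüland and Salo (2021). Gaillac and Gautier (2022) and Cholaquidis (2026) obtain minimax rates in related sampling models. Except for (1), these stability and risk bounds hold up to unspecified constants, and it is in the constant that the dependence on position appears.

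2. *Visible and invisible singularities.* Quinto (1993) showed that a singularity is stably visible exactly when its direction is observed. For limited angle data this criterion does not depend on the position, and it does not distinguish among the missing directions. Our function $S$ vanishes on the visible directions and measures how invisible the others are.

3. *Logarithms of Toeplitz operators.* Eisler and Peschel (2017) used Slepian's asymptotics to compute the entries of the logarithm of his matrices. Finski (2025) proved that, on a projective manifold, the rescaled logarithm of a Toeplitz operator whose symbol vanishes on a large set is again asymptotically Toeplitz. His theorem is the closest relative of Corollary 2.3 below. It does not cover the Radon transform, and our proof is different.

### Main results and structure of the paper

Our first result is a sharp threshold in position and frequency, given by a function $S$ which solves an extremal problem of Chebyshev type (Theorem 2.2). No explicit singular system is needed for it. Next, we compute $S$ for the disc (Theorem 2.4). We then show that for the loss $\int w\,(f^*-f)^2$ over Sobolev balls, the constant $\tau^{2\kappa}$ in (1) has to be replaced by

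$$\sup_{x\in K^\circ,\ |\omega|=1}w(x)\,S(x,\omega)^{2\kappa},$$

and that one estimator is efficient for all $w$, $\kappa$ and $L$ (Theorem 3.2). To our knowledge the constant was unknown even for $w=1$ when $K$ is a general convex body. Finally, Theorem 3.3 gives the exact risk over the ellipsoid $\Theta_3$, which Hohmann and Holzmann introduced but left untreated.

Section 2.1 reviews wave packets, Section 2.2 introduces $S$, and Section 2.3 deals with the disc. Section 3 contains the statistical results, and Section 4 some concluding remarks. All proofs are in Appendix A.

## 2. Wave packets under the Radon transform

### 2.1. Review of Gaussian wave packets

We use some standard facts, see Folland (1989). For $T>0$ and $\rho=(x,\xi)\in\mathbb R^{2d}$, the wave packet $e_{T,\rho}$ and its Fourier transform are

$$e_{T,\rho}(y)=(T/\pi)^{d/4}e^{iT\xi\cdot y-T|y-x|^2/2},\qquad \hat e_{T,\rho}(\zeta)=(4\pi/T)^{d/4}e^{-ix\cdot(\zeta-T\xi)-|\zeta-T\xi|^2/(2T)}.$$

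It has norm one and is concentrated at position $x$ and frequency $T\xi$. The transform $Vf(\rho)=(T/2\pi)^{d/2}\langle f,e_{T,\rho}\rangle$ is an isometry from $L_2(\mathbb R^d)$ into $L_2(\mathbb R^{2d})$. With $\gamma_T(z)=(T/\pi)^{d/2}e^{-T|z|^2}$, its marginals are

$$\int|Vf|^2d\xi=(|f|^2*\gamma_T)(x),\qquad \int|Vf|^2dx=(2\pi)^{-d}\int|\hat f(\zeta)|^2\gamma_T(\xi-\zeta/T)\,d\zeta.\tag{4}$$

The projection onto a wave packet is an average of shifts in position and frequency:

$$\langle f,e_{T,\rho}\rangle e_{T,\rho}(y)=\Big(\frac T{2\pi}\Big)^d\iint e^{-T(|u|^2+|v|^2)/4}\,e^{iT(\xi\cdot u+v\cdot(y-u/2-x))}f(y-u)\,du\,dv.\tag{5}$$

This formula goes back to von Neumann, and is verified by integrating over $v$.

Below, $c$ and $C$ are positive constants which may change from line to line. A quantity is *exponentially small* if it is $O(e^{-cT})$ as $T\to\infty$.

### 2.2. The invisibility exponent

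Let $x\in K^\circ$ and $\xi\in\mathbb R^d$. Call a pair $(g,r)$, with complex-valued $g\in L_2(K)$ and $r>0$, *admissible* for $(x,\xi)$ if

$$\sup_{\mathbb R^d}|\hat g|=\hat g(r\xi)=1,\qquad \nabla\hat g(r\xi)=-ix.$$

In the language of filter design, $g$ has its peak response at $r\xi$, with group delay $x$. The *invisibility exponent* is the best possible attenuation on the observed cone,

$$S(x,\xi)=\sup\Big\{\frac1r\log\frac1{\sup_\Gamma|\hat g|}:\ (g,r)\text{ admissible for }(x,\xi)\Big\}.\tag{6}$$

On $\partial K\times\mathbb R^d$ we define $S$ as the upper limit from $K^\circ\times\mathbb R^d$.

**Proposition 2.1.** *On $K^\circ\times\mathbb R^d$ the function $S$ is continuous, concave in $x$, and positively homogeneous of degree one in $\xi$. It satisfies*

$$c\operatorname{dist}(x,\partial K)\operatorname{dist}(\xi,\Gamma)\le S(x,\xi)\le C\operatorname{dist}(\xi,\Gamma).$$

*If $K=-K$, then $S(x,\xi)\le S(0,\xi)$.*

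In particular, $S$ is upper semicontinuous on $K\times\mathbb R^d$.

**Theorem 2.2.** *Let $\rho_0=(x_0,\xi_0)\in K\times\mathbb R^d$ and $t>0$. In each of the following cases there are $c>0$ and a neighbourhood $U$ of $\rho_0$ in $\mathbb R^{2d}$ such that the assertion holds for all large $T$, uniformly in $\rho\in U$.*

*a. If $x_0\in K^\circ$ and $S(\rho_0)>t$, there is a smooth function $g$, supported in a fixed compact subset of $K^\circ$, with*

$$\|\mathrm Rg\|+\|\hat g\|_{L_2(\Gamma)}\le e^{-tT},\qquad \|g-e_{T,\rho}\|_{H^k}\le C_ke^{-cT}\quad\text{for all }k.$$

*b. If $S(\rho_0)<t$, then for all $f\in L_2(K)$,*

$$|\langle f,e_{T,\rho}\rangle|\le e^{tT}\|\mathrm Rf\|+e^{-cT}\|f\|.$$

The main idea is that the shifts which matter in (5) are small, and small shifts nearly preserve both the support of a function and the smallness of its Radon transform. Hence a nearly invisible function can be converted into any wave packet with which it has a subexponential correlation.

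The theorem locates the singular functions in position and frequency. Let $P_t$ be the orthogonal projection in $L_2(\mathbb R^d)$ onto the closed span of the $\Psi_j$ with $\sigma_j<e^{-tT}$.

**Corollary 2.3.** *Uniformly for $\rho$ near $\rho_0$, the norm $\|e_{T,\rho}-P_te_{T,\rho}\|$ is exponentially small in case a, and the norm $\|P_te_{T,\rho}\|$ is exponentially small in case b.*

### 2.3. The exponent of the disc

Let $K$ be the unit disc, let $\omega_\varphi=(\cos\varphi,\sin\varphi)$, and let $E=\{\omega_\varphi:|\sin\varphi|\le\sin\eta\}$ with $0<\eta<\pi/2$. Define

$$G(b)=\int_\eta^b\Big(\frac{\sin^2b-\sin^2\varphi}{\sin^2\varphi-\sin^2\eta}\Big)^{1/2}d\varphi,\qquad \eta<b\le\pi/2.$$

After a substitution, $2G$ is the integral in Slepian's (1978) asymptotics for the intermediate eigenvalues, which we shall not need. The function $G$ increases continuously from $0$ to $G(\pi/2)=\operatorname{arcosh}(1/\sin\eta)=\tau$.

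**Theorem 2.4.** *Let $|x|<1$ and $|\sin\varphi|>\sin\eta$, and put $s=x\cdot\omega_\varphi$. Then*

$$S(x,\omega_\varphi)=\sqrt{1-s^2}\;G(b),\qquad\text{where}\quad \sin^2b=\sin^2\eta+\frac{1-|x|^2}{1-s^2}\,(\sin^2\varphi-\sin^2\eta).\tag{7}$$

*Moreover,*

$$S(x,\omega_\varphi)\le\tau\sqrt{1-|x|^2},\tag{8}$$

*with equality if $x_1=0$ and $\varphi=\pi/2$.*

**Remark.** 1. The value $\tau$ is attained at the centre only. At radius $|x|$, the guaranteed resolution is better by a factor of at least $(1-|x|^2)^{-1/2}$.

2. Formula (14) below gives $G(b)\asymp\sin^2b-\sin^2\eta$, so there are two boundary regimes. If $x$ approaches a point of the unit circle outside $E$, then $\max_\omega S(x,\omega)\asymp(1-|x|)^{1/2}$. If it approaches a point in the interior of the arcs $E$, then $\max_\omega S(x,\omega)\asymp1-|x|$.

3. For an invertible matrix $A$, definition (6) is invariant under $(K,\Gamma,x,\xi)\mapsto(AK,A^{-\top}\Gamma,Ax,A^{-\top}\xi)$. Hence (7) also gives $S$ for ellipses.

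## 3. Minimax and efficient estimation

Throughout this section, $T=\log(1/\varepsilon)$.

### 3.1. A single wave packet

We begin with the resolution limit announced in the introduction.

**Corollary 3.1.** *Let $\rho\in K^\circ\times\mathbb R^d$. Consider the minimax mean squared error for estimating $\langle f,e_{T,\rho}\rangle$ in model (3), over real $f\in L_2(K)$ with $\|f\|\le1$.*

*a. If $S(\rho)<1$, it is $O(\varepsilon^c)$ for some $c>0$.*

*b. If $S(\rho)>1$, it tends to $1/2$, which is also the limiting maximal risk of the estimator $0$.*

Thus at the point $x$ and in a missing direction $\omega$, the data resolve frequencies up to $\log(1/\varepsilon)/S(x,\omega)$ and no further.

### 3.2. Exact local minimax constants

For $\kappa,L>0$, let $\mathcal W(\kappa,L)$ be the Sobolev ball of real $f\in L_2(K)$ with

$$(2\pi)^{-d}\int|\zeta|^{2\kappa}|\hat f(\zeta)|^2d\zeta\le L.$$

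A region of interest is described by a continuous function $w\ge0$ on $K$ which is not identically zero. Put $\|f\|_w^2=\int_Kw|f|^2$ and

$$r_\varepsilon(w,\kappa,L)=\inf_{f^*}\sup_{f\in\mathcal W(\kappa,L)}\mathrm E\|f^*-f\|_w^2,$$

where the infimum runs over all estimators.

Our estimator is built in two steps. First set $\sigma_*=\varepsilon e^{\sqrt T}$ and form the spectral cut-off estimator

$$\tilde f=\sum_{\sigma_j\ge\sigma_*}\sigma_j^{-1}Y(\Phi_j)\Psi_j.$$

Let $P$ be the projection onto the closed span of the omitted $\Psi_j$. Then keep those wave packets which the cut-off leaves intact:

$$\Omega_\varepsilon=\{\rho:|\rho|\le T,\ \|Pe_{T,\rho}\|\le e^{-\sqrt T}\},\qquad f^*_\varepsilon=\operatorname{Re}V^*(\mathbf 1_{\Omega_\varepsilon}V\tilde f).\tag{9}$$

**Theorem 3.2.** *Under A1, for all $w$, $\kappa$ and $L$,*

$$r_\varepsilon(w,\kappa,L)\sim L\,C_w\log(1/\varepsilon)^{-2\kappa}\quad\text{as }\varepsilon\to0,\qquad C_w=\sup_{x\in K^\circ,\,|\omega|=1}w(x)S(x,\omega)^{2\kappa},$$

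*and $f^*_\varepsilon$ is asymptotically efficient. The deterministic modulus $\sup\{\|f\|_w^2:f\in\mathcal W(\kappa,L),\ \|\mathrm Rf\|\le\varepsilon\}$ has the same asymptotics.*

**Remark.** 1. The estimator (9) involves none of $S$, $w$, $\kappa$, $L$. It is therefore sharp adaptive, and efficient in all regions of interest simultaneously. For the disc and $w=1$ we have $C_w=\tau^{2\kappa}$, in agreement with (1).

2. Model (3) is the parallel beam design. On the disc, the fan beam design adds a weight proportional to $(1-s^2)^{-1/2}$ in detector space. This weight is bounded below, and it is bounded above on the lines which meet a given compact subset of $K^\circ$. Hence Theorem 2.2 remains true with the same $S$, and so do its consequences, Corollaries 2.3 and 3.1 and Theorem 3.2.

3. In the fan beam design, the projection estimator of Hohmann and Holzmann keeps the polynomial degrees up to $(1+o(1))T/\tau$. Its maximal risk is at least $(1+o(1))L\tau^{2\kappa}T^{-2\kappa}\max w$, see Section A.3. If $w$ vanishes on $\{|x|<\varrho\}$, then by (8) this exceeds the minimax risk asymptotically by a factor of at least $(1-\varrho^2)^{-\kappa}$. Thus truncation by degree is not locally efficient.

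### 3.3. The Johnstone–Silverman ellipsoid

We return to the disc with fan beam design. Let $\alpha_{m,0}\ge\dots\ge\alpha_{m,m}$ be the eigenvalues, and $\mathrm v_{m,l}=(v^{(k)}_{m,l})_k$ real orthonormal eigenvectors, of

$$\mathrm A_m=\Big(\frac{\sin(2(j-k)\eta)}{\pi(j-k)}\Big)_{j,k=0,\dots,m}.$$

Hohmann and Holzmann (2015) reduce the problem to observing $\theta_{m,l}$, $m\ge l\ge0$, with independent errors $\mathcal N(0,\varepsilon^2\sigma_{m,l}^{-2})$, where $\sigma_{m,l}^2=\pi\alpha_{m,l}/(m+1)$. With $n_{m,k}=(m-k+1)(k+1)$, consider

$$\Theta_3=\Big\{\theta:\sum_{m,k}n_{m,k}^{2\kappa}\sum_l\big(v_{m,l}^{(k)}\theta_{m,l}\big)^2\le L\Big\},\qquad \Theta_Z=\Big\{\theta:\sum_{m,k}n_{m,k}^{2\kappa}\Big(\sum_lv_{m,l}^{(k)}\theta_{m,l}\Big)^2\le L\Big\}.$$

Here $\Theta_Z$ is the ellipsoid of Johnstone and Silverman (1990), defined through Zernike coefficients. The class $\Theta_3$, from Appendix B.2 of Hohmann and Holzmann, keeps the diagonal of the same quadratic form. For lack of information on the eigenvectors they only give inclusions for $\Theta_3$, which place its rate between $T^{-4\kappa}$ and $T^{-2\kappa}$. They work instead with $\Theta_2=\{\sum n_{m,l}^{2\kappa}\theta_{m,l}^2\le L\}$, whose risk is (1). It turns out that this substitution changes the rate.

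**Theorem 3.3.** *The minimax $l_2$-risks satisfy*

$$r_\varepsilon(\Theta_3)\sim r_\varepsilon(\Theta_Z)\sim L\,(2\tau)^{4\kappa}\log(1/\varepsilon)^{-4\kappa}\qquad\text{as }\varepsilon\to0.$$

*On $\Theta_3$, the projection estimator which keeps the indices with $m\le T^3$ and $\sigma_{m,l}\ge\sigma_*$ is efficient for all $\kappa$ and $L$.*

## 4. Concluding remarks

- The limited angle problem has a sharp resolution limit at each interior point and in each missing direction. It depends on the weight $\lambda$ only through $E$.
- For a centrally symmetric support the centre is the hardest point. By (6), shrinking the support can only decrease $S$.
- All results are of first order in $\log(1/\varepsilon)$. We do not describe the transition at $S=1$, nor the speed of convergence to the minimax constants.
- We have a closed form for $S$ only for ellipses with one angular interval. We also do not treat the regression and random coefficient models with $n$ observations.

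## A. Proofs

### A.1. Proofs for Section 2.2

Both (2) and (6) are invariant under translations, so the origin may be chosen freely. Write $\Gamma_\ell=\{\zeta:B(\zeta,\ell)\subset\Gamma\}$. The first lemma shows that small shifts in frequency cost little.

**Lemma A.1.** *Let $F$ be the Fourier transform of an $L_2$-function supported in $B(0,M)$. Suppose that $|F|\le1$ on $\mathbb R^d$ and $|F|\le e^{-\beta}$ on $\Gamma_\ell$, where $\beta,\ell>0$. Then*

$$\log|F(\zeta)|\le-\beta+4\sqrt{\beta M\ell/c_0}\qquad\text{whenever }\operatorname{dist}(\zeta,\Gamma)\le\ell.$$

*Proof.* By A1 there is a unit vector $v$ with $\zeta+sv\in\Gamma_\ell$ for all $s\ge s_0=2\ell/c_0$. The entire function $z\mapsto F(\zeta+zv)$ has exponential type at most $M$ and is bounded by one on $\mathbb R$. By the Phragmén–Lindelöf theorem it is bounded by $e^{M|\operatorname{Im}z|}$.

Put $\varrho=\beta/M$. If $\varrho\le s_0$, the asserted bound is positive and there is nothing to prove. Otherwise consider the disc $|z-s_0|<\varrho$, slit along $[s_0,s_0+\varrho)$. The logarithm of the modulus is at most $-\beta$ on the slit and at most $\beta$ on the circle. The harmonic measure of the circle at $0$ is $(4/\pi)\arctan\sqrt{s_0/\varrho}$. Hence $\log|F(\zeta)|\le-\beta+(8/\pi)\beta\sqrt{s_0/\varrho}$, and $8\sqrt2/\pi<4$. □

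The next lemma is the main ingredient.

**Lemma A.2.** *Let $M>0$ and $0<t'<t$. For every sufficiently small $\delta>0$ there is $c>0$ such that the following holds for all large $T$. Let $f$ be supported in $B(0,M)$, let $|\rho'|\le M$, and suppose that*

$$\|f\|\le1,\qquad\|\mathrm Rf\|\le e^{-tT},\qquad|\langle f,e_{T,\rho'}\rangle|\ge e^{-cT}.$$

*Then for each $\rho$ with $|\rho-\rho'|\le\delta$ there is a smooth function $g$, supported within distance $2\delta$ of $\operatorname{supp}f$, with*

$$\|\mathrm Rg\|+\|\hat g\|_{L_2(\Gamma)}+\sup_\Gamma|\hat g|\le e^{-t'T},\qquad\|g-e_{T,\rho}\|_{H^k}\le C_ke^{-cT}\quad\text{for all }k.$$

*Proof.* Take $\chi\in C_c^\infty(B(0,\delta))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\delta/2)$. Let $f_0$ be the function (5) at $\rho'=(x',\xi')$, and let $f_1$ be obtained by inserting $\chi(u)\chi(v)$ into the integral. Then $f_1$ is supported within distance $\delta$ of $\operatorname{supp}f$. Shifts are unitary, and the integrands differ only where $|u|^2+|v|^2\ge\delta^2/4$. Therefore $\|f_1-f_0\|\le Ce^{-\delta^2T/32}$.

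In $\hat f_1(\zeta)$, the value $\hat f(\zeta-Tv)$ is multiplied by

$$\int\chi(u)\,e^{-T|u|^2/4}\,e^{-iu\cdot(\zeta-T\xi'-Tv/2)}du.$$

Integrating by parts in this factor gives, for every $k$,

$$|\hat f_1(\zeta)|\le C_kT^{2k}(1+|\zeta|)^{-k}\int_{B(\zeta,\delta T)}|\hat f|.\tag{10}$$

Since $|\hat f|\le C$, every Sobolev norm of $f_1$ grows at most polynomially in $T$, and the same is true of $f_0$. Interpolation between $L_2$ and $H^{2k}$ yields

$$\|f_1-f_0\|_{H^k}\le C_kT^{C_k}e^{-\delta^2T/64}.\tag{11}$$

For $\zeta\in\Gamma_{\delta T}$, the Cauchy–Schwarz inequality and (2) bound the integral in (10) by $CT^{d/2}(|\zeta|+T)^{(d-1)/2}\|\mathrm Rf\|$. Thus $|\hat f_1|\le T^Ce^{-tT}$ on $\Gamma_{\delta T}$, while $|\hat f_1|\le T^C$ everywhere. By Lemma A.1, within distance $\delta T$ of $\Gamma$ we have $|\hat f_1|\le T^Ce^{-(t-C'\sqrt\delta)T}$.

Multiply the power $1-\delta$ of this bound by the power $\delta$ of (10), with $k\ge d/\delta$. On the same set we obtain

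$$|\hat f_1(\zeta)|\le T^{C}e^{-(t-C''\sqrt\delta)T}(1+|\zeta|)^{-d}.\tag{12}$$

Here $C'$ and $C''$ do not depend on $\delta$.

Let $Q$ be the composition of a translation, a modulation and a phase factor which maps $e_{T,\rho'}$ to $e_{T,\rho}$. It moves supports by at most $\delta$ and frequencies by at most $\delta T$. Put $g=Qf_1/\langle f,e_{T,\rho'}\rangle$ and $c=\delta^2/200$. Then (11) gives the Sobolev estimate, because $2c<\delta^2/64$. The other estimate follows from (12) and (2) as soon as $C''\sqrt\delta+c<t-t'$. □

We now relate (6) to wave packets, in both directions. The first direction uses convolution powers, which also appear in the lower bounds of Cholaquidis (2026).

**Lemma A.3.** *Let $\rho=(x,\xi)$ with $x\in K^\circ$ and $S(\rho)>t>0$. For all large $T$ there is $f_T$, supported in a fixed compact subset of $K^\circ$, with $\|f_T\|\le1$, $\|\mathrm Rf_T\|\le e^{-tT}$ and $|\langle f_T,e_{T,\rho}\rangle|\ge T^{-C}$.*

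*Proof.* Let $x=0$. Choose an admissible pair $(g,r)$ with $\sup_\Gamma|\hat g|\le e^{-t_1r}$ for some $t_1>t$. Choose $\vartheta\in(t/t_1,1)$, and put

$$N=\lfloor\vartheta T/r\rfloor,\qquad\hat f(\zeta)=\hat g(r\zeta/T)^N.$$

By convexity, $f$ is supported in $(Nr/T)K\subset\vartheta K$. Further, $\|f\|\le CT^{d/2}$, and by (2),

$$\|\mathrm Rf\|\le e^{-t_1r(N-1)}(T/r)^{1/2}\|\mathrm Rg\|\le e^{-tT}$$

for large $T$. Substituting $\zeta=T\xi+\sqrt T\,v$ gives

$$\langle f,e_{T,\rho}\rangle=CT^{d/4}\int\hat g(r\xi+rv/\sqrt T)^N\,e^{-|v|^2/2}dv.$$

Since $\hat g(r\xi)=1$ and $\nabla\hat g(r\xi)=0$, the $N$-th power converges pointwise to $e^{-q(v)}$ for a complex quadratic form $q$. It is bounded by one, so $\operatorname{Re}q\ge0$. By dominated convergence the integral tends to a Gaussian integral, which is nonzero. Dividing $f$ by $CT^{d/2}$ gives $f_T$. □

Call $\rho_0\in K\times\mathbb R^d$ *$t$-hidden* if, along some sequence $T\to\infty$, there are $\rho_T\to\rho_0$ and $f_T\in L_2(K)$ with

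$$\|f_T\|\le1,\qquad\|\mathrm Rf_T\|\le e^{-(t-o(1))T},\qquad|\langle f_T,e_{T,\rho_T}\rangle|\ge e^{-o(T)}.$$

**Lemma A.4.** *If $t>0$ and $\rho_0=(x_0,\xi_0)$ is $t$-hidden, then $S(\rho_0)\ge t$.*

*Proof.* Place the origin in $K^\circ$, and at $x_0$ if $x_0\in K^\circ$. Fix $t'\in(0,t)$ and a small $\delta$. Along the sequence, Lemma A.2 provides functions $g$ supported in $K+B(0,2\delta)$ which are exponentially close to $e_{T,\rho_0}$ and satisfy $\sup_\Gamma|\hat g|\le e^{-t'T}$.

The support of $g$ is bounded and $e_{T,\rho_0}$ has Gaussian tails. Hence $\hat g-\hat e_{T,\rho_0}$ and its gradient are exponentially small, uniformly on $\mathbb R^d$. It follows that $|\hat g|$ attains its maximum, which is $(1+o(1))(4\pi/T)^{d/4}$, at a point $T\xi'$ with $\xi'\to\xi_0$. At a maximum of the modulus, the vector $x'=i\nabla\hat g/\hat g$ is real. The formula for $\hat e_{T,\rho_0}$ shows that $x'\to x_0$.

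Translate $g$ by $x_0-x'$, shift its frequencies by $T(\xi_0-\xi')$, and normalize. The resulting function $g_1$ satisfies

$$\sup|\hat g_1|=\hat g_1(T\xi_0)=1,\qquad\nabla\hat g_1(T\xi_0)=-ix_0.$$

The frequency shift is $o(T)$, so Lemma A.1 gives $\sup_\Gamma|\hat g_1|\le e^{-(t'-o(1))T}$. The support of $g_1$ lies in $K+B(0,3\delta)\subset\vartheta K$, where $\vartheta=1+C\delta$.

Therefore the function with Fourier transform $\hat g_1(\cdot/\vartheta)$, together with $r=\vartheta T$, is admissible for $(x_0/\vartheta,\xi_0)$. This shows $S(x_0/\vartheta,\xi_0)\ge t'/\vartheta$. Let $\delta\to0$ and then $t'\to t$. □

*Proof of Theorem 2.2.* a. Apply Lemma A.3 with an exponent between $t$ and $S(\rho_0)$. Then apply Lemma A.2 with $\rho'=\rho_0$, taking $\delta$ so small that the supports stay in a compact subset of $K^\circ$.

b. Suppose that the assertion fails. Then for each $n$ there are $T_n\ge n$, a point $\rho_n$ within $1/n$ of $\rho_0$, and $f_n\in L_2(K)$ of norm one, such that

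$$1\ge|\langle f_n,e_{T_n,\rho_n}\rangle|>e^{tT_n}\|\mathrm Rf_n\|+e^{-T_n/n}.$$

Thus $\rho_0$ is $t$-hidden, contrary to Lemma A.4. □

*Proof of Proposition 2.1.* Homogeneity follows by rescaling $r$. For $\xi\in\Gamma$ the quantity maximized in (6) is zero. For $\xi\notin\Gamma$, let $(g,r)$ be admissible with $\sup_\Gamma|\hat g|=e^{-\beta}$. Lemma A.1 at the point $r\xi$, with $\ell=r\operatorname{dist}(\xi,\Gamma)$, gives $\beta\le16M\ell/c_0$. This is the upper bound.

For the lower bound, let $\psi$ be the uniform density on the unit ball and let $D=\operatorname{dist}(x,\partial K)$. Then $\hat g(\zeta)=e^{-ix\cdot(\zeta-r\xi)}\hat\psi(D(\zeta-r\xi))$ defines an admissible pair for every $r$. If $\xi\notin\Gamma$, the choice $1/r=D\operatorname{dist}(\xi,\Gamma)$ gives $\sup_\Gamma|\hat g|\le\sup_{|\zeta|\ge1}|\hat\psi(\zeta)|<1$.

Next we prove continuity. If $S(\rho_0)>t>0$, then all nearby points are $t$-hidden by Theorem 2.2a, so $S\ge t$ near $\rho_0$. If $S(\rho_0)<t$, then $S\le t$ at the interior points of the neighbourhood in Theorem 2.2b. Indeed, otherwise part a, with an exponent larger than $t$, would produce a function violating the inequality in part b.

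For concavity, let $(g_j,r_j)$ be admissible for $(x_j,\xi)$ with $\sup_\Gamma|\hat g_j|=e^{-t_jr_j}$, $j=1,2$. For positive integers $N_1,N_2$, put $r=N_1r_1+N_2r_2$, $\vartheta=N_1r_1/r$ and

$$\hat g(\zeta)=\hat g_1(r_1\zeta/r)^{N_1}\,\hat g_2(r_2\zeta/r)^{N_2}.$$

Then $(g,r)$ is admissible for $(\vartheta x_1+(1-\vartheta)x_2,\xi)$, with value at least $\vartheta t_1+(1-\vartheta)t_2$. These $\vartheta$ are dense in $[0,1]$, and $S$ is continuous.

Finally, if $K=-K$, conjugating $\hat g$ shows that $S(-x,\xi)=S(x,\xi)$. Concavity then gives the last claim. □

*Proof of Corollary 2.3.* Write $e=e_{T,\rho}$. In case a, take $g$ from Theorem 2.2a with an exponent in $(t,S(\rho_0))$, and use $\|e-P_te\|\le\|e-g\|+e^{tT}\|\mathrm Rg\|$. In case b, apply Theorem 2.2b with $t'\in(S(\rho_0),t)$ to $f=P_te$. This gives

$$\|P_te\|^2\le\big(e^{(t'-t)T}+e^{-cT}\big)\|P_te\|.\qquad\square$$

### A.2. Proofs for Section 2.3

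We first recall the block structure of the problem on the disc, cf. Davison (1983) and Louis (1986). For the facts on Zernike polynomials see Born and Wolf (1970).

Let $\mathcal P_m$ be the span of $e^{i(m-2k)\varphi}$, $0\le k\le m$. The normalized Zernike polynomials $z_{m,k}$ form an orthonormal basis of $L_2(K)$. They are eigenfunctions of the formally symmetric operators

$$\mathcal L=-\Delta+(y\cdot\nabla+1)^2,\qquad\mathcal M=-i(y_1\partial_2-y_2\partial_1),$$

with eigenvalues $(m+1)^2$ and $m-2k$. In polar coordinates, $\hat z_{m,k}$ is a multiple of $j_m(r)e^{i(m-2k)\varphi}$, where $j_m(r)=\sqrt{2(m+1)}\,J_{m+1}(r)/r$. The $j_m$ of equal parity are orthonormal in $L_2(r\,dr)$.

Thus each $f\in L_2(K)$ has an expansion $\hat f=\sum_mj_m(r)p_m(\varphi)$ with $p_m\in\mathcal P_m$. For bounded $\pi$-periodic $\chi$, the terms of different parity cancel under $\varphi\mapsto\varphi+\pi$, so that

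$$\int|\hat f|^2\chi(\varphi)\,d\zeta=\sum_m\int_0^{2\pi}|p_m|^2\chi\,d\varphi.\tag{13}$$

Next put $A=\sin^2\eta$ and $D=\sin^2b-\sin^2\eta$. The substitution $\sin^2\varphi=A+Dv$ gives

$$G(b)=\frac D2\int_0^1\Big(\frac{1-v}{v\,(A+Dv)(1-A-Dv)}\Big)^{1/2}dv.\tag{14}$$

Hence $G$ is continuous, $G\asymp D$, and $G/\sqrt D$ is increasing in $D$. Comparison with $b=\pi/2$ yields

$$G(b)\le\tau\,\frac{\sqrt{\sin^2b-\sin^2\eta}}{\cos\eta}.\tag{15}$$

Finally we need an extremal function. Let $I=\{\varphi\in\mathbb R:|\sin\varphi|\le\sin\eta\}$ and $I_b=\{\varphi\in\mathbb R:|\sin\varphi|\ge\sin b\}$. For $\operatorname{Im}z>0$ set

$$h_b(z)=\Big(\frac{\sin^2z-\sin^2b}{\sin^2z-\sin^2\eta}\Big)^{1/2},\qquad u_b(z)=u_b(\bar z)=\operatorname{Im}\int_{\pi/2}^zh_b.$$

The radicand avoids $(-\infty,0]$, and we take the principal root. Then $h_b$ is $\pi$-periodic and tends to one exponentially fast as $\operatorname{Im}z\to\infty$. Its boundary values are nonnegative on $I\cup I_b$. They equal $i|h_b|$ on $(\eta,b)$ and $-i|h_b|$ on $(\pi-b,\pi-\eta)$.

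In the upper half-plane, $\nabla u_b=(\operatorname{Im}h_b,\operatorname{Re}h_b)$. It follows that $u_b$ extends to a continuous, $\pi$-periodic, subharmonic function on $\mathbb C$ which is harmonic off $I\cup I_b$. It satisfies $u_b(z)=|\operatorname{Im}z|+O(1)$ and

$$u_b=-G(b)\ \text{ on }I,\qquad u_b=0\ \text{ on }I_b,\qquad u_b<0\ \text{ on }\mathbb R\setminus I_b.$$

Integrating in the vertical direction, we get

$$u_b(\varphi+iy)\le|y|\,\big(h_b(\varphi_0)+o(1)\big)\qquad\text{as }\varphi+iy\to\varphi_0\in I_b,\tag{16}$$

with equality if $\varphi_0$ is interior to $I_b$.

**Lemma A.5.** *Let $t>0$. Along a sequence $m\to\infty$, let $p\in\mathcal P_m$ be bounded in $L_2(0,2\pi)$ and satisfy $\|p\|_{L_2(-\eta,\eta)}\le e^{-(t-o(1))m}$. If $t=G(b)$, then*

$$|p(z)|\le e^{m(u_b(z)+o(1))}\qquad\text{uniformly on }\mathbb C.$$

*If $t>\tau$, then $\sup_{\mathbb R}|p|\le e^{-cm}$ for large $m$.*

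*Proof.* Videnskii's inequality states that $\sup_I|p'|\le Cm^2\sup_I|p|$, see Borwein and Erdélyi (1995, Section 5.1). It implies $\sup_I|p|\le Cm\|p\|_{L_2(-\eta,\eta)}$. Also $\sup_{\mathbb R}|p|\le C\sqrt m$.

The function $m^{-1}\log|p|-u_b$ is $\pi$-periodic, bounded above, and subharmonic off $I\cup I_b$. By the maximum principle in the variable $e^{2iz}$, it is at most its maximum on $I\cup I_b$. For $t=G(b)$ this maximum is at most $o(1)$.

For $t>\tau$ take $b=\pi/2$. The set $I_b$ is then discrete and hence removable, and the maximum on $I$ is at most $\tau-t+o(1)$. □

*Proof of Theorem 2.4.* Inequality (8) follows from (7) and (15), and the case of equality is immediate. To prove (7), write $\varphi_0$ for the given angle and put

$$\omega=\omega_{\varphi_0},\qquad\mu=\sqrt{1-s^2},\qquad\nu=x_1\sin\varphi_0-x_2\cos\varphi_0,\qquad a=\nu/\mu.$$

Then $1-a^2=(1-|x|^2)/(1-s^2)$. For $\varphi_0\in I_{b'}$ we have

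$$h_{b'}(\varphi_0)^2=1-\frac{\sin^2b'-\sin^2\eta}{\sin^2\varphi_0-\sin^2\eta}.$$

This is strictly decreasing in $b'$, and it equals $a^2$ when $b'$ is the angle $b$ in (7).

*Upper bound.* Let $0<t<S(x,\omega)$, and take $g$ from Theorem 2.2a at $\rho=(x,\omega)$. Direct calculation shows that

$$\|(T^{-2}\mathcal L-\mu^2)e_{T,\rho}\|,\qquad\|(T^{-1}\mathcal M-\nu)e_{T,\rho}\|,\qquad\|\sin(\varphi-\varphi_0)\,\hat e_{T,\rho}\|$$

are $O(T^{-1/2})$. The same bounds follow for $g$.

Write $\hat g=\sum j_mp_m$. Since $g\in C_c^\infty(K^\circ)$, the operators $\mathcal L$ and $\mathcal M$ act termwise on its Zernike series. Together with (13), this shows that the sum over $m$ of

$$\Big(\frac{(m+1)^2}{T^2}-\mu^2\Big)^2\|p_m\|^2+\|T^{-1}p_m'-i\nu p_m\|^2+\|\sin(\cdot-\varphi_0)p_m\|^2+\frac{e^{2tT}}T\|p_m\|^2_{L_2(-\eta,\eta)}$$

is at most $CT^{-1}\sum_m\|p_m\|^2$. Hence for some $m$ with $p_m\ne0$, the displayed expression is at most $CT^{-1}\|p_m\|^2$. For this $m$ and $p=p_m/\|p_m\|$ we have $m=\mu T+O(\sqrt T)$ and

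$$\|p'-imap\|=O(\sqrt m),\qquad\|\sin(\cdot-\varphi_0)p\|=O(m^{-1/2}),\qquad\|p\|_{L_2(-\eta,\eta)}\le Ce^{-tT}.$$

Since $\|p\|=1$, Lemma A.5 shows that $t/\mu=G(b')$ for some $b'\in(\eta,\pi/2]$, and that $|p|\le e^{m(u_{b'}+o(1))}$.

Let $q(z)=p(z)e^{-m(z-\varphi_0)^2/2}$. The function $|p|$ is $\pi$-periodic, so Chebyshev's inequality gives $\int_{\mathbb R}|q|^2\ge c$. The mean frequency of $q$ is

$$\frac{\operatorname{Im}\int q'\bar q}{\int|q|^2}=ma+O(\sqrt m).$$

By Plancherel's formula and Jensen's inequality, for fixed real $y$,

$$\int|q(\varphi+iy)|^2d\varphi=\frac1{2\pi}\int|\hat q(k)|^2e^{-2ky}dk\ge c\,e^{-2my(a+o(1))}.$$

Comparing with the bound on $p$ and letting $m\to\infty$, we obtain

$$-ay\le\frac{y^2}2+\max_{\varphi\in\mathbb R}\Big(u_{b'}(\varphi+iy)-\frac{(\varphi-\varphi_0)^2}2\Big).$$

For $y=0$ this forces $\varphi_0\in I_{b'}$. As $y\to0$ the maximizers tend to $\varphi_0$, and (16) gives $|a|\le h_{b'}(\varphi_0)$. Therefore $b'\le b$, and $t\le\mu G(b)$.

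*Lower bound.* By continuity we may assume that $s\neq0$. Let $\eta<b'<b$. Then $\varphi_0$ is interior to $I_{b'}$ and $h_{b'}(\varphi_0)>|a|$. Choose $\varrho>0$ so small that, on the disc $|z-\varphi_0|\le\varrho$, the real points lie in $I_{b'}$ and $u_{b'}(z)\ge(|a|+2\varrho)|\operatorname{Im}z|$. On this disc put

$$U(z)=\max\big\{u_{b'}(z)-\varrho^2/2,\ \operatorname{Re}\big(ia(z-\varphi_0)-(z-\varphi_0)^2\big)\big\}.$$

Repeat this definition with period $\pi$, and let $U=u_{b'}-\varrho^2/2$ elsewhere. On the boundary of the disc the first entry exceeds the second by at least $\varrho^2/2$, so $U$ is continuous and subharmonic. It equals the second entry near $\varphi_0$. On $\mathbb R$ it is negative except at $\varphi_0+\pi\mathbb Z$, and $U\le-G(b')$ on $I$.

As a function of $Z=e^{2iz}$, the difference $U(z)-\operatorname{Im}z$ is subharmonic on $\mathbb C$. It is harmonic near $0$ and $\infty$, and equals $\log|Z|+O(1)$ at infinity. Hence it equals $C_0+\int\log|Z-Z'|\,d\Lambda(Z')$, where $\Lambda$ is a compactly supported probability measure whose support omits $e^{2i\varphi_0}$. Choose points $Z_{m,1},\dots,Z_{m,m}$ in this support whose empirical measures converge weakly to $\Lambda$, and let

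$$p_m(z)=e^{mC_0}e^{-imz}\prod_{j=1}^m(e^{2iz}-Z_{m,j})\in\mathcal P_m.$$

Then $m^{-1}\log|p_m|\to U$ uniformly in a complex neighbourhood of $\varphi_0$. By the principle of descent (Saff and Totik, 1997, Theorem I.6.8), $\limsup_m\max_Fm^{-1}\log|p_m|\le\max_FU$ for every compact set $F$.

Consequently $|p_m|$ attains its maximum over $\mathbb R$, which is $e^{o(m)}$, at a point $\varphi_m\to\varphi_0$. Renormalize so that $p_m(\varphi_m)=1$. Near $\varphi_0$, the logarithmic derivative $p_m'/(mp_m)$ converges uniformly to $ia-2(z-\varphi_0)$. At $\varphi_m$ it equals $ia_m$ with real $a_m\to a$.

Put $T=(m+1)/\mu$, and define $f\in L_2(K)$ by $\hat f=j_m(r)p_m(\varphi)$. Then $\|f\|\le1$. Since $\int_0^\infty j_m^2\,dr\le C$, formula (2) gives $\|\mathrm Rf\|\le e^{-(\mu G(b')-o(1))T}$.

As $\mu<1$, Debye's expansion (Watson, 1944, Section 8.4) gives, uniformly for $r$ near $1$,

$$Tj_m(Tr)=B(r)\cos\big(T\Xi(r)-\pi/4\big)+o(1),\qquad\Xi'(r)=\sqrt{1-\mu^2/r^2},$$

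with $B$ continuous and positive. Note that $\Xi'(1)=|s|$. Let $\omega_m=\omega_{\varphi_m}$ and $\omega_m^\perp=\omega_{\varphi_m+\pi/2}$. Expanding $\Xi$ and $\log p_m$ to second order, we find, locally uniformly in $v\in\mathbb R^2$,

$$T\hat f(T\omega_m+\sqrt T\,v)=\sum_\pm c_\pm\,e^{-i\sqrt T\,x_\pm\cdot v-q_\pm(v)}+o(1),\qquad x_\pm=\pm s\,\omega_m-\frac{ma_m}T\,\omega_m^\perp.$$

Here $|c_\pm|=B(1)/2$, the $q_\pm$ are fixed quadratic forms with nonnegative real part, and $x_+\to x$. The left side is bounded for $|v|\le c\sqrt T$, and it is at most $T^C$ everywhere.

The inner product of $f$ with $e_{T,(x_+,\omega_m)}$ is a constant times $T^{-1/2}$ times the integral of the left side against $e^{i\sqrt Tx_+\cdot v-|v|^2/2}$. The plus term contributes $c_+$ times a nonzero Gaussian integral. The minus term contributes $o(1)$, because $|x_+-x_-|=2|s|>0$. The inner product therefore has modulus at least $cT^{-1/2}$.

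Thus $(x,\omega)$ is $\mu G(b')$-hidden. Apply Lemma A.4 and let $b'\to b$. □

### A.3. Proofs for Sections 3.1 and 3.2

All lower bounds use two points. If $\|\mathrm Rf\|=o(\varepsilon)$, the laws of the data under $f$ and $-f$ have total variation distance $o(1)$. Any quadratic loss satisfies $|z-f|^2+|z+f|^2\ge2|f|^2$. Hence the maximal risk over $\pm f$ of every estimator is at least $(1-o(1))|f|^2$.

*Proof of Corollary 3.1.* a. Choose $S(\rho)<t<1$, and pair $e_{T,\rho}$ with the spectral cut-off estimator at level $\varepsilon^t$. The variance is at most $\varepsilon^{2-2t}$. The bias is at most $\|P_te_{T,\rho}\|$, which is $O(\varepsilon^c)$ by Corollary 2.3.

b. Here $\xi\ne0$. The real and imaginary parts of $e_{T,\rho}$ are therefore asymptotically orthogonal, with squared norms tending to $1/2$. This gives the maximal risk of the estimator $0$. For the lower bound use $\pm\operatorname{Re}g/\|\operatorname{Re}g\|$, with $g$ from Theorem 2.2a and $1<t<S(\rho)$. □

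*Proof of Theorem 3.2.* We start with the lower bound. Let $x\in K^\circ$ and $|\omega|=1$ with $w(x)S(x,\omega)>0$, and put $\xi=(1+\delta)\omega/S(x,\omega)$. Take $g$ from Theorem 2.2a at $(x,\xi)$, with $1<t<1+\delta$. Then $\|\operatorname{Re}g\|_w^2\to w(x)/2$, and the squared Sobolev seminorm of $\operatorname{Re}g$ is $(1+o(1))(T|\xi|)^{2\kappa}/2$.

The multiple $f$ of $\operatorname{Re}g$ with squared seminorm $L$ therefore satisfies $\|\mathrm Rf\|=o(\varepsilon)$ and

$$\|f\|_w^2\sim L\,w(x)S(x,\omega)^{2\kappa}(1+\delta)^{-2\kappa}T^{-2\kappa}.$$

This gives the lower bound for both the risk and the modulus.

For the upper bound, note that $\mathcal W(\kappa,L)$ is bounded in $L_2$, since $K$ is bounded. All estimates below are uniform over this class. For $\rho\in\Omega_\varepsilon$,

$$\mathrm E|\langle\tilde f-f,e_{T,\rho}\rangle|^2\le\|f\|^2\|Pe_{T,\rho}\|^2+\varepsilon^2\sigma_*^{-2}\le Ce^{-2\sqrt T}.$$

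The volume of $\Omega_\varepsilon$ is polynomial in $T$, so

$$\mathrm E\|V^*\mathbf 1_{\Omega_\varepsilon}V(\tilde f-f)\|^2\le T^Ce^{-2\sqrt T}=o(T^{-2\kappa}).$$

Since $V^*V$ is the identity, it remains to bound $\|V^*H\|_w$ for $H=\mathbf 1_{\Omega_\varepsilon^c}Vf$.

The same reduction applies to the modulus. Indeed, $\|\mathrm Rf\|\le\varepsilon$ implies $\|f-Pf\|\le e^{-\sqrt T}$, and hence $|\langle f,e_{T,\rho}\rangle|\le Ce^{-\sqrt T}$ on $\Omega_\varepsilon$.

Extend $w$ to a nonnegative continuous function with compact support on $\mathbb R^d$. Fix $\delta>0$, and choose $c_1>0$ so small that $S<1$ for $|\xi|\le c_1$. The set

$$\mathcal D=\{(x,\xi):|\xi|\le c_1\ \text{ or }\ w(x)\ge(C_w+\delta)|\xi|^{2\kappa}\}$$

is closed and bounded in $\xi$. On $K\times\mathbb R^d$ we have $wS^{2\kappa}\le C_w|\xi|^{2\kappa}$. Hence $S<1$ on the compact set $\mathcal D\cap(K\times\mathbb R^d)$, and by upper semicontinuity $S<t$ there for some $t<1$.

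For small $\varepsilon$ we have $P\le P_t$. By Corollary 2.3 and compactness there is thus $\delta'>0$ such that

$$\mathcal D\cap\{\operatorname{dist}(x,K)\le\delta'\}\subset\Omega_\varepsilon\qquad\text{for all small }\varepsilon.$$

By (4), the integral of $|Vf|^2$ over $\{\operatorname{dist}(x,K)>\delta'\}$ is exponentially small. Up to an exponentially small error, $H$ is therefore supported outside $\mathcal D$, where $|\xi|>c_1$ and $w(x)<(C_w+\delta)|\xi|^{2\kappa}$.

Treating the cases $|z|\ge c_1/2$ and $|z|<c_1/2$ separately, we find that uniformly in $z$,

$$\int_{|\xi|>c_1}|\xi|^{2\kappa}\gamma_T(\xi-z)\,d\xi\le(1+o(1))|z|^{2\kappa}+Ce^{-cT}.$$

With (4) this yields $\int_{|\xi|>c_1}|\xi|^{2\kappa}|Vf|^2\le(L+o(1))T^{-2\kappa}$. Consequently

$$\|H\|=O(T^{-\kappa}),\qquad\|\sqrt w\,H\|^2\le(C_w+\delta)(L+o(1))T^{-2\kappa}.$$

Finally, for $h\in L_2(\mathbb R^d)$, Plancherel's formula in $\xi$ and the uniform continuity of $\sqrt w$ give

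$$\|V(\sqrt w\,h)-\sqrt w\,Vh\|^2=\iint\big(\sqrt{w(y)}-\sqrt{w(x)}\big)^2|h(y)|^2\gamma_T(x-y)\,dx\,dy\le o(1)\|h\|^2.$$

Taking adjoints, we get $\|V^*H\|_w\le\|\sqrt w\,H\|+o(1)\|H\|$. Letting $\delta\to0$ completes the proof. □

*Proof of Remark 3 after Theorem 3.2.* The mean of the projection estimator is the orthogonal projection of $f$ onto the polynomials of degree at most $(1+o(1))T/\tau$. Take $x\in K^\circ$, and $\xi\perp x$ with $|\xi|=(1+\delta)/\tau$. Let $g$ be $e_{T,(x,\xi)}$ multiplied by a function in $C_c^\infty(K^\circ)$ which equals one near $x$.

Then $\|(T^{-2}\mathcal L-|\xi|^2)g\|\to0$, so the projection of $g$ tends to zero. For the multiple of $\operatorname{Re}g$ with squared seminorm $L$, the squared bias is therefore $(w(x)+o(1))L(T|\xi|)^{-2\kappa}$. Let $\delta\to0$ and take the supremum over $x$. □

### A.4. Proofs for Section 3.3

The following lemma supplies the missing information on the eigenvectors.

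**Lemma A.6.** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for large $T$. Let $m\le T^3$, and let $\mathrm v=(v_0,\dots,v_m)$ be a unit vector with $\mathrm v^*\mathrm A_m\mathrm v\le e^{-2T+3\sqrt T}$. Then*

$$|v_k|\le e^{-cT}\qquad\text{whenever}\quad n_{m,k}\le N_\delta:=(1-\delta)\,T^2/(2\tau)^2.$$

*Proof.* Otherwise there are such vectors and indices, along a sequence $T\to\infty$, with $|v_k|\ge e^{-o(T)}$. Put $p(\varphi)=\sum_jv_je^{i(m-2j)\varphi}$, so that $\int_{-\eta}^\eta|p|^2=\pi\,\mathrm v^*\mathrm A_m\mathrm v$.

As in the proof of Lemma A.5, the polynomial $\sum_jv_jZ^j$ is bounded by $T^2$ on the unit circle, and by $e^{-(1-o(1))T}$ on a fixed arc. By the Poisson inequality for the logarithm of its modulus, it is bounded by $e^{-cT}$ on $|Z|=1/2$. Hence $|v_k|\le2^ke^{-cT}$, which forces $k\ge c'T$. Reversing the coefficients gives $m-k\ge c'T$ as well.

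Since $n_{m,k}\le N_\delta$, it follows that $m\asymp T$. Pass to a subsequence along which $m/T\to\mu\in(0,\infty)$ and $(m-2k)/m\to a$.

As $v_k$ is not exponentially small, Lemma A.5 shows that $1/\mu=G(b)$ for some $b\in(\eta,\pi/2]$, and that $|p|\le e^{m(u_b+o(1))}$. From $|v_k|e^{-(m-2k)y}\le\max_\varphi|p(\varphi+iy)|$ we obtain

$$-ay\le\max_\varphi u_b(\varphi+iy)\qquad\text{for all real }y.$$

As $y\to0$ the maximizers approach $I_b$, where $h_b\le\cos b/\cos\eta$. Thus (16) gives $|a|\le\cos b/\cos\eta$. By (15),

$$\frac{n_{m,k}}{T^2}\to\frac{\mu^2(1-a^2)}4\ge\frac{\mu^2}4\,\frac{\sin^2b-\sin^2\eta}{\cos^2\eta}\ge\frac{\mu^2G(b)^2}{4\tau^2}=\frac1{(2\tau)^2}.$$

This contradicts $n_{m,k}\le N_\delta$. □

*Proof of Theorem 3.3.* Put $a_{m,l}^2=\sum_kn_{m,k}^{2\kappa}(v^{(k)}_{m,l})^2$, so that $\Theta_3=\{\sum a_{m,l}^2\theta_{m,l}^2\le L\}$.

For the lower bound, take $m=\lceil(1+\delta)T/\tau\rceil$. Slepian (1978) showed that $\alpha_{m,m}\sim Cm^{1/2}e^{-2\tau m}$, and hence $\sigma_{m,m}=o(\varepsilon)$. The two sequences whose only nonzero entry is $\theta_{m,m}=\pm\sqrt L/a_{m,m}$ belong to both ellipsoids. Since $n_{m,k}\le(m+2)^2/4$, the two-point bound is at least

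$$(1-o(1))\,L\Big(\frac{2\tau}{(1+\delta)T}\Big)^{4\kappa}.$$

For the upper bound on $\Theta_3$, consider the estimator in the theorem. Its variance is $O(T^6e^{-2\sqrt T})$. Its squared bias is at most $L/\inf a_{m,l}^2$, where the infimum runs over the omitted indices. If $m>T^3$, then $a_{m,l}^2\ge T^{6\kappa}$. If $m\le T^3$ and $\sigma_{m,l}<\sigma_*$, then Lemma A.6 applies to $\mathrm v_{m,l}$ and gives $a_{m,l}^2\ge(1-o(1))N_\delta^{2\kappa}$. The maximal risk is therefore at most $(1+o(1))LN_\delta^{-2\kappa}$.

On $\Theta_Z$, express the same estimator in the orthonormal coordinates $\sum_lv^{(k)}_{m,l}\theta_{m,l}$, and set those with $n_{m,k}>N_\delta$ to zero. The variance does not increase, and the discarded coordinates contribute at most $LN_\delta^{-2\kappa}$ to the squared bias.

The retained coordinates have $m\le T^3$ for large $T$. In such a block, the bias of the original estimator lies in the span of the $\mathrm v_{m,l}$ with $\sigma_{m,l}<\sigma_*$, and its norm is at most $\sqrt L$. By Lemma A.6, its retained coordinates are exponentially small, and there are only polynomially many of them. The maximal risk is again at most $(1+o(1))LN_\delta^{-2\kappa}$.

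Letting $\delta\to0$ proves the theorem. □
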